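\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\blk}{\mathsf{b}}

\title{Sharp Size-Independent Queue Bounds for\\ $\alpha$-Weighted Scheduling in Spatial Networks}
\author{Claude}
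\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study MaxWeight-$\alpha$ scheduling in single-hop switched networks with independent Bernoulli arrivals. The queues lie with bounded density in $\Z^d$, or in another doubling graph, and the service constraints have bounded range. Suppose that there are at most $M$ queues and that the load is at most $1-\eps$. For every $\alpha>0$, we prove that each queue has an exponential stationary tail, with exponent at least $\eps/64$, above a threshold of order
\[
\min\{M,v(1/\eps)\}^{1/\alpha}\,\eps^{-\max\{1,1/\alpha\}},
\]
where $v(r)$ is the largest volume of a ball of radius $r$. This gives a guarantee for every individual queue that is uniform in the size of the network. We also construct conflict graphs in which a queue is of this order with constant probability. The construction requires that $\eps$ be small, that $M$ and the permitted density and range exceed fixed constants, and, if $\alpha<1$, that $M\ge100\log_2(1/\eps)$. For such density and range, the worst-case mean length of a queue under ordinary MaxWeight in $\Z^d$ is therefore $\Theta(\eps^{-d-1})$, although $O(\eps^{-1})$ is achievable by a static policy. We also find the worst-case order of the average backlog, and prove a maximal inequality that is logarithmic in both the horizon and the number of queues.
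\end{abstract}

\section{Introduction}

This paper concerns the length of an individual queue in a large switched network under the Maximum-Weight-$\alpha$ (MW-$\alpha$) policy. In each timeslot, this policy serves a feasible set of queues for which the sum of the $\alpha$-th powers of the queue lengths is largest. The case $\alpha=1$ is the MaxWeight rule of Tassiulas and Ephremides \cite{TE92}. These policies stabilize every finite single-hop network with load $\rho<1$, without using the arrival rates.

Shah, Tsitsiklis and Zhong \cite{STZ10} proved that the stationary backlog under MW-$\alpha$ has a finite mean and an exponential tail, for all $\alpha>0$. Their bound starts at an unspecified threshold, and its exponent deteriorates polynomially with the number of queues $M$. They end by observing that it has the right dependence on the load, but not on $M$.

The dependence on $M$ matters most in spatial networks, such as wireless networks. There, $M$ is very large, but each link interferes with only a few others. One would expect the performance of a link not to depend on how far the network extends. However, MW-$\alpha$ solves a global optimization problem, and congestion in one place can change the schedule everywhere. Is there a guarantee for each queue that is independent of $M$? If so, how does it scale as $\eps=1-\rho$ tends to zero? We answer both questions for networks with local constraints in a space of finite dimension.

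\paragraph{Related Prior Work}
Lyapunov arguments for MaxWeight usually control a sum over all queues. For conflict graphs of bounded degree and $\alpha=1$, they give a mean total backlog of $O(M/\eps)$; see \cite{LJM09,KLS09}, and \cite{BX13} for sums of higher moments. Graph partitioning gives throughput or average backlog guarantees at low computational cost in geometric networks \cite{JS07,SR08}. For a specified queue, a bound on the total yields only $O(M/\eps)$.

For a fixed network, large deviations theory characterizes the tail exponent \cite{VL13}, but not the level at which the exponential decay begins. Liang, Tang and Xu \cite{LTX26} recently bounded the peak Euclidean norm of the backlog under MaxWeight ($\alpha=1$) by a threshold plus a term logarithmic in the horizon. For independent Bernoulli arrivals, the coefficient of their logarithm is $O(1/\eps)$, regardless of $M$. Their threshold grows with $M$. They show that it is sharp in their general model, by a network with nonlocal constraints.

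Heavy traffic theory fixes the network and lets $\eps\to0$. Under its assumptions, the queues are of order $1/\eps$ \cite{S04,ES12,MS16}. Simulations of switches and critical fluid models suggest that small values of $\alpha$ are preferable \cite{KM01,SW12}.

Bounds on individual queues that are uniform in the size of the network are known for interference queueing networks. Shneer and Stolyar \cite{SS20} obtain moment bounds for these and other utility-maximizing allocations, under periodicity assumptions. Banerjee and Sankararaman \cite{BS20} obtain exponential tails in the translation-invariant case. Both use symmetry to pass from a sum over the network to a single queue. No symmetry is available in our setting.

\paragraph{Our Contributions}
We consider single-hop networks with independent Bernoulli arrivals. The queues are placed with bounded density on a doubling graph, such as $\Z^d$, and the constraints have bounded range. The constraints and the arrival rates are otherwise arbitrary. Let $v(r)$ be the largest volume of a ball of radius $r$. We show that the relevant number of queues is the number within distance $1/\eps$, and that the relevant queue length is
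\begin{equation}\label{eq:B}
B=M_\eps^{1/\alpha}\,\eps^{-\max\{1,1/\alpha\}},
\qquad\text{where}\quad M_\eps=\min\{M,v(1/\eps)\}.
\end{equation}

First, for every $\alpha>0$, each queue has an exponential tail with exponent at least $\eps/64$, above a constant multiple of $B$. Starting from empty, the largest queue in the network over $T$ slots is $O(B+\eps^{-1}\log(MT))$ in probability.

Second, the scale $B$ is attained, even with pairwise conflicts. This requires that $\eps$ be small and that the density, the range and $M$ not be too small; Theorem~\ref{thm:lower} gives the conditions. In $\Z^d$, the worst case over all network sizes is then of order $\eps^{-d/\alpha-\max\{1,1/\alpha\}}$. For ordinary MaxWeight this is $\eps^{-2}$ on a line and $\eps^{-3}$ in the plane. Thus, for no fixed $\alpha$ does the classical scale $1/\eps$ hold uniformly over spatial networks. The extremal network depends on $\eps$, so there is no conflict with heavy traffic theory.

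Third, under the same conditions, we find the worst-case order of the backlog per queue. In $\Z^d$ it is $1/\eps$ for $\alpha\ge1$, and a strictly larger power of $1/\eps$ for $\alpha<1$.

The upper bound uses one Lyapunov function for each site. Their drift need not be negative outside a bounded set, and we close the estimate by comparing different sites. The lower bound uses a conflict graph in which MW-$\alpha$ adds up the weights of many queues, carries the sum to one place, and multiplies it there.

Several ingredients come from earlier work. The $(1+\alpha)$-norm is the Lyapunov function of \cite{STZ10}, and exponential drift arguments go back to Hajek \cite{H82}. Spatially decaying weights are standard for interacting particle systems \cite{LS81}. Bounding the drift and the variance by the same schedule weight is the self-normalization of \cite{LTX26}. The lower bound uses the correspondence between conflict graphs and Boolean polynomials \cite{EHW84}, and an inequality of H{\aa}stad \cite{H00}.

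\paragraph{Organization of the Paper}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:drift} proves a local drift inequality. Section~\ref{sec:exp} derives the stationary and transient tail bounds from it, and Section~\ref{sec:avg} bounds the average backlog. Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:disc} discusses what remains open.

\section{Model and Notation}\label{sec:model}

\subsection{Notation}
We write $[x]^+=\max\{x,0\}$, and identify a set with its indicator vector.

Throughout, $\Gamma$ is a fixed infinite connected graph, whose vertices are called \emph{sites}. Its graph distance is $\dist$, and $v(r)$ is the largest number of sites in a closed ball of radius $r$. We assume that $\Gamma$ is \emph{doubling}: there is a constant $D$ such that, for all real $r>0$, every ball of radius $2r$ is covered by $D$ balls of radius $r$. Let $d_0=\log_2D$. By iteration, for real $k\ge1$, a ball of radius $kr$ is covered by at most $Dk^{d_0}$ balls of radius $r$. In particular, the degrees of $\Gamma$ are less than $D$, and
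\begin{equation}\label{eq:doubling}
v(2r)\le Dv(r),\qquad v(kr)\le Dk^{d_0}v(r).
\end{equation}
The main example is $\Gamma=\Z^d$, for which $v(r)=\Theta(r^d)$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\Gamma$, $\alpha$, and the parameters $n$ and $\ell$ defined below. They never depend on $M$ or $\eps$.

\subsection{Switched Network Model}

\paragraph{The Model}
A network has a finite nonempty set $V$ of queues and a family $\cS$ of \emph{feasible} subsets of $V$, called schedules. Every single queue is feasible, and so is every subset of a feasible set. In slot $\tau$, a schedule $\bsig(\tau)\in\cS$ consisting of nonempty queues is served, and then packets arrive:
\[
Q_i(\tau+1)=Q_i(\tau)-\sigma_i(\tau)+a_i(\tau).
\]
The $a_i(\tau)$ are Bernoulli with mean $\lambda_i$, and are independent over queues and slots. This is the model of \cite{STZ10}, with service offered to empty queues discarded.

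\begin{definition}
Let $n$ and $\ell$ be positive integers. A network is \emph{local, with density $n$ and range $\ell$}, if its queues are placed at sites of $\Gamma$ so that each site holds at most $n$ queues and each minimal infeasible set has diameter at most $\ell$. It is a \emph{conflict network} if every minimal infeasible set is a pair.
\end{definition}

Distances between queues are the distances between their sites. In a local network, $V$ can be partitioned into
\begin{equation}\label{eq:chi}
\chi=n\,v(\ell)
\end{equation}
feasible sets. To see this, color the queues greedily so that queues within distance $\ell$ get different colors. A color class then contains no minimal infeasible set.

\paragraph{An example: Wireless Networks}
Let the queues be wireless links in the plane, with a bounded number of links in each unit square. Suppose that the success of a transmission depends only on the links active within a fixed distance, and that silencing a link never harms another. Then the network is local on $\Z^2$. Pairwise interference gives a conflict network, whose schedules are the independent sets of a graph.

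\paragraph{Capacity Region}
The \emph{load} $\rho(\blam)$ is the least $\rho\ge0$ with $\blam\in\rho\operatorname{conv}(\cS)$. The capacity region is $\{\blam:\rho(\blam)<1\}$. We fix $n$ and $\ell$. For $\eps\in(0,1)$, let $\cN(M,\eps)$ be the class of local networks with density $n$, range $\ell$, at most $M$ queues, and load at most $1-\eps$.

For comparison, a scheduler that knows $\blam$ can draw independent schedules with mean $\blam/(1-\eps)$. Each queue is then a Bernoulli single-server queue, with stationary mean at most $1/\eps$.

\paragraph{The Maximum-Weight-$\alpha$ Policy}
In state $\bq$, the MW-$\alpha$ policy serves a schedule of nonempty queues that attains
\[
w_\alpha(\bq)=\max_{\bsig\in\cS}\sum_j\sigma_jq_j^\alpha .
\]
Ties are broken by an arbitrary, possibly randomized, function of the state. For load less than one, the Markov chain $\bQ(\cdot)$ has a unique stationary distribution $\pi$; this known fact is recovered in Section~\ref{sec:exp}.

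\section{Summary of Results}\label{sec:results}

All results concern the MW-$\alpha$ policy, and $M_\eps$ and $B$ are given by \eqref{eq:B}. Note that $B\ge1/\eps$.

\subsection{Stationary regime}

\paragraph{Exponential Bound for Every Queue}

\begin{theorem}\label{thm:upper}
There is a constant $C_0$, depending only on $\Gamma$, $n$ and $\ell$, with the following property. Let $\alpha>0$ and $C_\alpha=(1+\alpha)C_0^{1+1/\alpha}$. For every network in $\cN(M,\eps)$, every queue $i$, and every $x\ge0$,
\[
\Prob_\pi\big(Q_i>C_\alpha B+x\big)\le e^{-\eps x/64}.
\]
In particular, $\E_\pi[Q_i]\le(C_\alpha+64)B$.
\end{theorem}

For small $\eps$, the exponent is optimal up to an absolute factor. Indeed, take two conflicting queues, each with rate $(1-\eps)/2$. Their sum is a birth--death chain whose stationary tail is geometric with ratio $(1-\eps)^2/(1+\eps)^2$, and whose mean is of order $1/\eps$.

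\paragraph{Tightness of the Threshold}

\begin{theorem}\label{thm:lower}
Let $n\ge150$, $\ell\ge2$ and $\alpha>0$. There are constants $\eps_0,c,C>0$ with the following property. Suppose that $\eps\le\eps_0$ and $M\ge300\,v(1)$. If $\alpha<1$, suppose also that $M\ge100\log_2(1/\eps)$. Then $\cN(M,\eps)$ contains a conflict network, with at most $CM_\eps$ queues and all arrival rates in $[1/16,1/4]$, such that under every tie-breaking rule
\[
\max_i\ \Prob_\pi(Q_i\ge cB)\ge c .
\]
\end{theorem}

For $\alpha=1$, the trivial bound $O(M/\eps)$ on one queue is thus attained until $M$ reaches the order of $v(1/\eps)$. Beyond that size, the worst case grows by at most a constant factor.

\paragraph{Average Backlog}

\begin{theorem}\label{thm:avg}
Let $\bar B=1/\eps$ if $\alpha\ge1$, and $\bar B=B/M_\eps$ if $\alpha<1$. Every network in $\cN(M,\eps)$ satisfies
\[
\frac1{|V|}\sum_i\E_\pi[Q_i]\le C\bar B .
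\]
Under the hypotheses of Theorem~\ref{thm:lower}, the left side is at least $c\bar B$ for some conflict network in $\cN(M,\eps)$.
\end{theorem}

The case $\alpha\ge1$ follows from the standard drift argument. The new case is $\alpha<1$, which is a sharp form, for spatial networks, of the finiteness of the mean proved in \cite{STZ10}. Taking $M$ large in the three theorems gives the following.

\begin{corollary}\label{cor:zd}
Let $\Gamma=\Z^d$, $n\ge150$, $\ell\ge2$ and $\alpha>0$. Take suprema over local networks of all sizes with load at most $1-\eps$. Then, as $\eps\to0$,
\begin{align*}
\sup\ \max_i\E_\pi[Q_i]&=\Theta\big(\eps^{-d/\alpha-\max\{1,1/\alpha\}}\big),\\
\sup\ \frac1{|V|}\sum_i\E_\pi[Q_i]&=\Theta\big(\eps^{-1-(d+1)[1/\alpha-1]^+}\big).
\end{align*}
The same holds if the suprema are restricted to conflict networks.
\end{corollary}

Since $C_\alpha$ is explicit, $\alpha$ may also be chosen as a function of the load. For $\alpha=1+\log(1/\eps)$, the quantity $M_\eps^{1/\alpha}$ is bounded, by \eqref{eq:doubling}. Theorem~\ref{thm:upper} then gives the following.

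\begin{corollary}
Let $\alpha=1+\log(1/\eps)$. Every queue of every local network with load at most $1-\eps$ has stationary mean at most $C'\eps^{-1}(1+\log(1/\eps))$, where $C'$ depends only on $\Gamma$, $n$ and $\ell$.
\end{corollary}

\subsection{Transient regime}

\begin{theorem}\label{thm:max}
Let $\alpha>0$, and consider a network in $\cN(M,\eps)$ with $\bQ(0)=\mathbf 0$. For all integers $T\ge0$ and all $x\ge0$,
\[
\Prob\Big(\max_{0\le\tau\le T}\ \max_iQ_i(\tau)>C_\alpha B+x\Big)\le M(T+1)\,e^{-\eps x/64}.
\]
\end{theorem}

\section{MW-$\alpha$ policies: A Local Drift Inequality}\label{sec:drift}

Fix a network in $\cN(M,\eps)$, and set
\[
\eta=\frac{\eps}{16},\qquad \theta=\frac{\eps}{32},\qquad K=\Big(\frac{32\alpha}{\eps}\Big)^{[\alpha-1]^+}.
\]
We will use two elementary inequalities, valid for $q\ge0$:
\begin{equation}\label{eq:elem}
(q+1)^\alpha\le(1+\eta)q^\alpha+K,\qquad
([q-1]^+)^\alpha\ge(1-\eta)q^\alpha-K .
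\end{equation}
For $\alpha\le1$, the first follows from subadditivity. For $\alpha>1$, convexity gives $(q+1)^\alpha\le(1-t)^{1-\alpha}q^\alpha+t^{1-\alpha}$ for $t\in(0,1)$. Take $t=\eta/(2\alpha)$, and note that $(1-t)^{\alpha-1}\ge1-\alpha t\ge1/(1+\eta)$. The second inequality follows by applying the first at $[q-1]^+$.

Suppose that one slot takes the state from $\bq$ to $\bq'$, with schedule $\bsig$ and arrivals $\mathbf a$. Checking the four values of $(a_j,\sigma_j)$ gives
\begin{equation}\label{eq:incr}
\frac{(q_j')^{1+\alpha}-q_j^{1+\alpha}}{1+\alpha}\le a_j(q_j+1)^\alpha-\sigma_j([q_j-1]^+)^\alpha .
\end{equation}

\subsection{The Lyapunov Functions}

For a site $z$, let
\[
r_0=\frac{2\ell}{\eps},\qquad
\phi^z_j=e^{-\dist(z,j)/r_0},\qquad
h_z(\bq)=\max_{\bsig\in\cS}\sum_j\phi_j^z\sigma_jq_j^\alpha .
\]
The sum $\sum_j\phi^z_j$ is at most $M$. It is also at most $n\sum_{k\ge0}e^{-k}v((k+1)r_0)$. By \eqref{eq:doubling}, there is a constant $C_1=C_1(\Gamma,n,\ell)\ge1$ such that
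\begin{equation}\label{eq:N}
\sum_j\phi_j^z\le N:=C_1M_\eps\qquad\text{for all }z.
\end{equation}

The next lemma shows that a single maximum weight schedule is nearly optimal for the discounted weights at every site.

\begin{lemma}\label{lem:exchange}
If $\bsig^*\in\cS$ attains $w_\alpha(\bq)$, then for every site $z$,
\[
\sum_j\phi_j^z\sigma^*_jq_j^\alpha\ge(1-\eps/2)\,h_z(\bq).
\]
\end{lemma}

\begin{proof}
Let $\bsig\in\cS$ and $r\ge0$. Take the queues of $\bsig$ within distance $r$ of $z$, together with the queues of $\bsig^*$ at distance more than $r+\ell$ from $z$. No minimal infeasible set can meet both parts, so the union is feasible. Its weight is at most that of $\bsig^*$. Hence
\[
\sum_{j:\,\dist(z,j)\le r}\sigma_jq_j^\alpha\le\sum_{j:\,\dist(z,j)\le r+\ell}\sigma_j^*q_j^\alpha .
\]
Integrate against $r_0^{-1}e^{-r/r_0}\,dr$ on $[0,\infty)$. The left side becomes $\sum_j\phi^z_j\sigma_jq_j^\alpha$. The right side becomes at most $e^{\ell/r_0}\sum_j\phi_j^z\sigma_j^*q_j^\alpha$. Finally, $e^{-\ell/r_0}=e^{-\eps/2}\ge1-\eps/2$.
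\end{proof}

\begin{definition}
Let $H=24KN/\eps$ and $b=H^{1/\alpha}+2\alpha/\theta$. The Lyapunov function at site $z$ is
\[
L_z(\bq)=\Big(b^{1+\alpha}+\sum_j\phi_j^zq_j^{1+\alpha}\Big)^{1/(1+\alpha)} .
\]
\end{definition}

We have $L_z\ge b$, with equality at $\bq=\mathbf0$. Also, $L_z(\bq)\ge q_i$ for each queue $i$ at $z$.

\subsection{The Drift Inequality}

\begin{theorem}\label{thm:drift}
For every site $z$ and state $\bq$,
\[
\log\E\Big[e^{\theta(L_z(\bQ(\tau+1))-L_z(\bq))}\,\Big|\,\bQ(\tau)=\bq\Big]
\le\frac{\theta}{L_z(\bq)^\alpha}\Big(3KN-\frac\eps4h_z(\bq)\Big).
\]
\end{theorem}

\begin{proof}
Condition also on the chosen schedule $\bsig$. Write $L=L_z(\bq)$, $L'=L_z(\bQ(\tau+1))$, $h=h_z(\bq)$ and $\phi_j=\phi_j^z$. By the concavity of $u\mapsto u^{1/(1+\alpha)}$ and \eqref{eq:incr},
\[
\theta(L'-L)\le\sum_jt_ja_j-\frac\theta{L^\alpha}\sum_j\phi_j\sigma_j([q_j-1]^+)^\alpha,
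\qquad t_j=\frac{\theta\phi_j(q_j+1)^\alpha}{L^\alpha}.
\]
Since $\phi_j\le1$, we have $\phi_j^{1/\alpha}(q_j+1)\le\phi_j^{1/(1+\alpha)}q_j+1\le L+1$. Since $L\ge2\alpha$, it follows that $t_j\le\theta(1+1/L)^\alpha\le2\theta=\eta$. Therefore
\[
\log\E[e^{t_ja_j}]\le\lambda_j(e^{t_j}-1)\le(1+\eta)\lambda_jt_j .
\]
Using the independence of the arrivals, \eqref{eq:elem} and \eqref{eq:N}, we obtain
\[
\frac{L^\alpha}{\theta}\log\E\big[e^{\theta(L'-L)}\big]
\le(1+\eta)^2\sum_j\phi_j\lambda_jq_j^\alpha-(1-\eta)\sum_j\phi_j\sigma_jq_j^\alpha+3KN .
\]
The first sum is at most $(1-\eps)h$, by the definition of the load. The second is at least $(1-\eps/2)h$, by Lemma~\ref{lem:exchange}. The result follows, because
\[
(1+\eta)^2(1-\eps)\le1-\tfrac{14}{16}\eps,\qquad(1-\eta)(1-\eps/2)\ge1-\tfrac9{16}\eps .\qedhere
\]
\end{proof}

\section{Exponential Bound under MW-$\alpha$}\label{sec:exp}

Theorem~\ref{thm:drift} gives a negative drift when $h_z$ is large. But $L_z$ can be large while $h_z$ is small, because of long queues far from $z$. The usual passage from drift to tail bounds therefore does not apply. We show instead that in such a state $L_y$ is much larger at some other site $y$.

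\subsection{Comparing Different Sites}

\begin{lemma}\label{lem:compare}
There is a constant $C_2=C_2(\Gamma,n,\ell)$ with the following property. For each site $z$ there are numbers $\omega_{zy}\ge0$, nonzero for finitely many sites $y$, such that $\sum_y\omega_{zy}\le1/4$ and, for all $\bq$,
\[
L_z(\bq)\le b+\big(C_2h_z(\bq)\big)^{1/\alpha}+\sum_y\omega_{zy}L_y(\bq).
\]
\end{lemma}

\begin{proof}
Let $r_1=(1+\alpha)r_0$, so that $(\phi_j^z)^{1/(1+\alpha)}=e^{-\dist(z,j)/r_1}$. For $A\subseteq V$, let
\[
U(A)=\Big(\sum_{j\in A}\phi_j^zq_j^{1+\alpha}\Big)^{1/(1+\alpha)}.
\]
This set function is subadditive, and $L_z\le b+U(V)$. Choose an integer $k_0\ge1$, depending only on $D$, with $\sum_{k\ge k_0}D(k+1)^{d_0}e^{1-k}\le1/4$.

Let $A_*$ be the set of queues at distance less than $k_0r_1$ from $z$. For $j\in A_*$ we have $(\phi_j^z)^{1/(1+\alpha)}\le e^{k_0/\alpha}(\phi_j^z)^{1/\alpha}$. Using $\|\cdot\|_{1+\alpha}\le\|\cdot\|_\alpha$ and then \eqref{eq:chi}, we get
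\[
U(A_*)\le\Big(e^{k_0}\sum_j\phi_j^zq_j^\alpha\Big)^{1/\alpha}\le\big(e^{k_0}\chi h_z(\bq)\big)^{1/\alpha}.
\]

For $k\ge k_0$, let $A_k$ be the set of queues whose distance from $z$ lies in $[kr_1,(k+1)r_1)$. Cover each nonempty $A_k$ by at most $D(k+1)^{d_0}$ balls of radius $r_1$. If $j\in A_k$ lies in such a ball, with center $y$, then
\[
(\phi_j^z)^{1/(1+\alpha)}\le e^{-k}\le e^{1-k}(\phi_j^y)^{1/(1+\alpha)} .
\]
So the part $A$ of $A_k$ in this ball has $U(A)\le e^{1-k}L_y(\bq)$. Summing over the balls and over $k$ proves the lemma, with $C_2=e^{k_0}\chi$.
\end{proof}

\subsection{A Bound on Time Averages}

\begin{proposition}\label{prop:time}
Let $\bQ(0)=\mathbf0$. If $C_0=C_0(\Gamma,n,\ell)$ is large enough, then for every queue $i$, every $T\ge1$ and every $x\ge0$,
\[
\frac1T\sum_{\tau=0}^{T-1}\Prob\big(Q_i(\tau)>C_\alpha B+x\big)\le e^{-\eps x/64}.
\]
\end{proposition}

\begin{proof}
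Let $\bar\E$ denote expectation under the average of the laws of $\bQ(0),\dots,\bQ(T-1)$, and let
\[
\Psi=\sup_y\bar\E\big[e^{\theta L_y/2}\big].
\]
Up to time $T$ we have $L_y\le b+MT$. Thus $1\le\Psi<\infty$.

Fix $z$, and put $s=3\theta KNL_z^{-\alpha}$. Since $L_z^\alpha\ge H$, we have $s\le1$. The bound in Theorem~\ref{thm:drift} is always at most $s$, and is at most $-s$ when $h_z>H$. Also $e^s-1\le2s$ and $e^{-s}-1\le-s/2$. The function $e^{\theta L_z}$ is smallest at the initial state. Summing its expected increments over $T$ slots therefore gives
\[
0\le2\,\bar\E\big[se^{\theta L_z};\,h_z\le H\big]-\tfrac12\,\bar\E\big[se^{\theta L_z};\,h_z>H\big].
\]
Hence
\[
\bar\E\big[(b/L_z)^\alpha e^{\theta L_z}\big]\le5\,\bar\E\big[(b/L_z)^\alpha e^{\theta L_z};\,h_z\le H\big].
\]
Since $b\ge2\alpha/\theta$, we have $e^{-\theta L_z/2}\le e^{-\alpha L_z/b}\le(b/L_z)^\alpha\le1$. Consequently,
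\[
\bar\E\big[e^{\theta L_z/2}\big]\le5\,\bar\E\big[e^{\theta L_z};\,h_z\le H\big].
\]

Let $B_1=b+(C_2H)^{1/\alpha}$. Apply Lemma~\ref{lem:compare} on the event $\{h_z\le H\}$, and then H\"older's inequality, using $\sum_y2\omega_{zy}\le1/2$:
\[
\bar\E\big[e^{\theta L_z/2}\big]\le5e^{\theta B_1}\,\bar\E\Big[\prod_y\big(e^{\theta L_y/2}\big)^{2\omega_{zy}}\Big]\le5e^{\theta B_1}\Psi^{1/2}.
\]
Taking the supremum over $z$ gives $\Psi\le25e^{2\theta B_1}\le e^{4+2\theta B_1}$.

Let $z$ be the site of queue $i$, so that $Q_i\le L_z$. By Markov's inequality, the averaged probability that $Q_i>4B_1+8/\theta+x$ is at most $e^{-\theta x/2}=e^{-\eps x/64}$. Finally,
\[
H^{1/\alpha}\le32(1+\alpha)(24C_1)^{1/\alpha}B\qquad\text{and}\qquad1/\theta\le32B.
\]
So $4B_1+8/\theta\le(1+\alpha)C_0^{1+1/\alpha}B$ for a suitable $C_0$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:max}}

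Theorem~\ref{thm:max} follows from Proposition~\ref{prop:time}, with $T+1$ in place of $T$, by a union bound over queues and slots.

For Theorem~\ref{thm:upper}, note that $\mathbf0$ is accessible from every state. Indeed, a slot has no arrivals with positive probability, and some packet is served whenever the network is nonempty. The states accessible from $\mathbf0$ thus form the only closed communicating class. By Proposition~\ref{prop:time}, the averaged laws are tight, so this class is positive recurrent. There is then a unique stationary distribution $\pi$, and the averaged laws converge to it. Letting $T\to\infty$ proves the tail bound. Integrating it gives
\begin{equation}\label{eq:excess}
\E_\pi\big[[Q_i-C_\alpha B]^+\big]\le64/\eps,
\end{equation}
which implies the bound on the mean. \qed

\section{The Average Backlog}\label{sec:avg}

Let $m_j=\E_\pi[Q_j^\alpha]$. The following form of the standard drift estimate is used both here and in the lower bound.

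\begin{lemma}\label{lem:energy}
Every network in $\cN(M,\eps)$ satisfies
\[
\E_\pi[w_\alpha(\bQ)]\le(1+\eps/2)\sum_j\lambda_jm_j+3K|V| .
\]
\end{lemma}

\begin{proof}
All moments are finite, by Theorem~\ref{thm:upper}. So the left side of \eqref{eq:incr} has mean zero in steady state. Summing over $j$ and using \eqref{eq:elem} gives
\[
(1-\eta)\,\E_\pi[w_\alpha(\bQ)]\le(1+\eta)\sum_j\lambda_jm_j+2K|V| .
\]
Divide by $1-\eta$.
\end{proof}

\paragraph{Proof of the upper bound in Theorem \ref{thm:avg}}
The load condition gives $\sum_j\lambda_jm_j\le(1-\eps)\E_\pi[w_\alpha(\bQ)]$. By Lemma~\ref{lem:energy}, $\E_\pi[w_\alpha(\bQ)]\le6K|V|/\eps$. By \eqref{eq:chi},
\begin{equation}\label{eq:moment}
\frac1{|V|}\sum_jm_j\le\frac{6\chi K}{\eps}.
\end{equation}
If $\alpha\ge1$, the right side is $O(\eps^{-\alpha})$, and Jensen's inequality completes the proof. If $\alpha<1$, then $K=1$ and
\[
Q_j\le(C_\alpha B)^{1-\alpha}Q_j^\alpha+[Q_j-C_\alpha B]^+ .
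\]
By \eqref{eq:excess} and \eqref{eq:moment}, the average backlog is $O(B^{1-\alpha}/\eps)$. Since $B^\alpha=M_\eps/\eps$, this is $O(B/M_\eps)$. \qed

\section{Tightness of the Upper Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The network consists of blocks of constant size. It helps to think of the mean weight of a block as a current flowing through it. We show that MW-$\alpha$ nearly conserves this current at the junctions between blocks. We also show that fluctuations in the arrivals force some current through every block. A tree collects these currents, and a chain of doubling stages multiplies their sum by a factor $R$. The construction works as long as $R$ and the depth of the tree are at most a small multiple of $1/\eps$.

\subsection{Conflict Networks from Boolean Terms}

A \emph{literal} is a Boolean variable $x\in\{0,1\}$ or its negation $\bar x=1-x$. A \emph{term} is a product of literals of distinct variables. A finite list of terms defines a conflict network as follows.
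\begin{itemize}
\item Each term $g$ has two queues, called \emph{twins}.
\item Two queues conflict if a literal of one term is negated in the other term.
\item Both twins of $g$ have arrival rate $\lambda_g=(1-\eps)\nu_g$, where $\nu_g$ is the mean of $g$ under a uniformly random assignment of the variables.
\end{itemize}
A set of queues is feasible exactly when some assignment makes all of their terms equal to one. A uniformly random assignment thus gives a random schedule that contains each twin of $g$ with probability $\nu_g$. Hence the load is at most $1-\eps$.

\begin{definition}
Let $1\le k\le3$, and let $p_1,\dots,p_k$ be literals of distinct variables. A \emph{block} with \emph{ports} $p_1,\dots,p_k$ has two further \emph{private} variables $x$ and $y$, used by no other block. Let $(x_j,y_j)$, for $j=1,\dots,4$, be the pairs $(x,y)$, $(x,\bar y)$, $(\bar x,y)$, $(\bar x,\bar y)$. For each $j\le k$, the block has the four terms
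\begin{equation}\label{eq:four}
p_jx_j,\qquad p_jy_j,\qquad p_j\bar x_j\bar y_j,\qquad\bar p_jx_jy_j .
\end{equation}
For each $j>k$, it has the single term $x_jy_j$.
\end{definition}

A block with $k$ ports has $3k+4$ terms, and so $6k+8$ queues. Every term has $\nu_g\in\{1/4,1/8\}$. We take $\eps\le1/2$, so that all rates lie in $[1/16,1/4]$.

\begin{lemma}\label{lem:block}
\textup{(a)} The terms of a block sum to $1+p_1+\dots+p_k$.

\textup{(b)} If a linear combination of the terms of a block does not depend on the private variables, then all of its coefficients are equal.
\end{lemma}

\begin{proof}
Since $x_j+y_j+\bar x_j\bar y_j=1+x_jy_j$, the terms in \eqref{eq:four} sum to $p_j+x_jy_j$. Also $\sum_{j=1}^4x_jy_j=1$. This proves (a).

For (b), fix $j\le k$, and let $\beta_1,\dots,\beta_4$ be the coefficients of the terms in \eqref{eq:four}. Changing $p_j$ from $0$ to $1$ changes the combination by
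\[
\beta_1x_j+\beta_2y_j+\beta_3\bar x_j\bar y_j-\beta_4x_jy_j,
\]
which must be constant. Its four values are $\beta_1$, $\beta_2$, $\beta_3$ and $\beta_1+\beta_2-\beta_4$. So the four coefficients have a common value $\gamma_j$. For $j>k$, let $\gamma_j$ be the coefficient of $x_jy_j$. The combination is now $\sum_{j\le k}\gamma_jp_j+\sum_{j\le4}\gamma_jx_jy_j$. It is independent of $x$ and $y$ only if $\gamma_1=\dots=\gamma_4$.
\end{proof}

\subsection{The Network}

Let $\delta\in(0,1)$ be a small constant, to be chosen in Section~\ref{ssec:finish}, and let $\eps\le\delta/4$. Until that choice is made, the constants $c$ and $C$ do not depend on $\delta$.

\paragraph{Parameters}
Let $r$ be the largest element of $\{1,2,4,\dots\}$ such that
\[
4r\le\delta/\eps\qquad\text{and}\qquad v(r)\le M/300.
\]
It exists by our hypotheses. Put $v_0=v(r)$. Then $r+1\le v_0\le M_\eps$. By maximality, either $8r>\delta/\eps$ or $v(2r)>M/300$. In both cases, \eqref{eq:doubling} gives
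\begin{equation}\label{eq:v0}
v_0\ge c\,\delta^{d_0}M_\eps .
\end{equation}
If $\alpha\ge1$, let $R=4r$. If $\alpha<1$, let $R$ be the largest power of two not exceeding $\delta/\eps$. In both cases $4r\le R\le\delta/\eps$. Write $R=2^J$. We claim that
\begin{equation}\label{eq:J}
J\le M/100\qquad\text{and}\qquad J\le3Dv_0 .
\end{equation}
If $R=4r$, then $J\le r+1\le v_0\le M/300$. Otherwise $\alpha<1$ and $8r\le\delta/\eps$, so $v(2r)>M/300$. Then $J\le\log_2(1/\eps)\le M/100\le3Dv_0$.

\paragraph{The Tree}
Take a ball of radius $r$ with $v_0$ sites, and let $z_0$ be its center. Let $\cT_0$ be a shortest-path spanning tree of the ball, rooted at $z_0$.

We attach paths to $\cT_0$ as follows. Walk around $\cT_0$, traversing each edge twice. Label each step by the endpoint of its edge that is farther from the root. This gives a sequence of $2(v_0-1)$ sites. Each site occurs at most twice, and consecutive sites are within distance $2$. Cut from the sequence
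\[
P=\lfloor2(v_0-1)/r\rfloor\ge v_0/(2r)
\]
disjoint runs of $r$ consecutive entries. For each run, create a path of $r$ new nodes, located at these sites. Make its first node a child of the node of $\cT_0$ at the same site. We call these paths \emph{branches}, and the resulting rooted tree $\cT$.

The tree $\cT$ has between $v_0$ and $3v_0$ nodes, with at most three at each site. Each node has at most $D+2$ children. A node and its children occupy a set of diameter at most $2$. Each path from the root has at most $2r+1\le R$ nodes.

\paragraph{The Blocks}
The port variables are $s_u$ for $u\in\cT$, together with $t_0,\dots,t_J$ and $t_0',\dots,t'_{J-1}$. Let $u^-$ be the parent of $u$. When $u$ is the root, $s_{u^-}$ means $t_0$. Choose a path $z_0,z_1,\dots,z_J$ of distinct sites in $\Gamma$. The blocks are the following.
\begin{center}
\begin{tabular}{llll}
\hline
Block & Index & Ports & Site\\
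\hline
source $\mathsf S_u$ & $u\in\cT$ & $s_u$ & site of $u$\\
relay $\mathsf R_u$ & $u\in\cT$ & $\bar s_u,\ s_{u^-}$ & site of $u$\\
doubler $\mathsf D_j$ & $0\le j<J$ & $\bar t_j,\ t_{j+1},\ t_j'$ & $z_j$\\
doubler $\mathsf D_j'$ & $0\le j<J$ & $\bar t_j',\ t_{j+1}$ & $z_j$\\
sink $\mathsf D_J$ & & $\bar t_J$ & $z_J$\\
\hline
\end{tabular}
\end{center}
Each node of $\cT$ contributes $34$ queues, each pair of doublers $46$, and the sink $14$. So each site holds at most $148$ queues. Blocks that share a variable are within distance $2$. By \eqref{eq:J},
\begin{equation}\label{eq:size}
|V|\le102v_0+46J+14\le\min\{M,\,Cv_0\}.
\end{equation}
Thus the network belongs to $\cN(M,\eps)$ and has at most $CM_\eps$ queues.

Fix any tie-breaking rule. For a term $g$ with twins $i$ and $i'$, let $\mu_g=m_i+m_{i'}$. Define the \emph{current} of a block $\blk$ by
\[
F(\blk)=\min_{g\in\blk}\mu_g .
\]
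Our goal is to prove that $F(\mathsf D_J)$ is at least of order $B^\alpha$.

\subsection{Conservation of Current}

A function $f$ of Boolean variables has a unique expansion $f=\sum_S\hat f(S)\psi_S$. Here $S$ ranges over sets of variables, and $\psi_S=\prod_{x\in S}(2x-1)$. The coefficient $\hat f(\emptyset)$ is the mean of $f$ under a uniformly random assignment. Call a nonempty set $S$ \emph{active} if $\hat f(S)\ne0$. The next lemma is a weak form of an inequality of H{\aa}stad \cite{H00}. We include a proof.

\begin{lemma}\label{lem:fourier}
Suppose that each active set has at most three variables, and that each variable lies in at most $\Delta$ active sets. Then
\[
\sum_{S\ne\emptyset}|\hat f(S)|\le9\Delta^2\big(\max f-\hat f(\emptyset)\big).
\]
\end{lemma}

\begin{proof}
Call two active sets \emph{close} if some active set meets both. Each is close to at most $9\Delta^2$ active sets, including itself. By greedy coloring, there is a family $\mathcal F$ of active sets, no two of them close, that carries at least a fraction $1/(9\Delta^2)$ of the sum on the left. Its members are disjoint.

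Draw an assignment uniformly, subject to $\psi_S=\operatorname{sign}\hat f(S)$ for all $S\in\mathcal F$. An active set $S'\notin\mathcal F$ meets at most one member of $\mathcal F$. So either it is a proper subset of a member, or it contains a variable that lies in no member. In both cases $\psi_{S'}$ has mean zero. The mean of $f$ is therefore $\hat f(\emptyset)+\sum_{S\in\mathcal F}|\hat f(S)|$, and this is at most $\max f$.
\end{proof}

For a port variable $s$, define the imbalance
\[
e_s=\Big|\sum_{\blk\text{ has port }s}F(\blk)-\sum_{\blk\text{ has port }\bar s}F(\blk)\Big|,
\]
and let $\cE$ be the sum of the imbalances over all port variables.

\begin{lemma}\label{lem:conserve}
We have $\cE\le CKv_0$.
\end{lemma}

\begin{proof}
Let $f=\sum_g\mu_g\,g$. For each assignment, the queues whose terms equal one form a schedule. The value of $f$ at that assignment is the stationary mean weight of this schedule. Hence $\max f\le\E_\pi[w_\alpha(\bQ)]$. Also $\sum_j\lambda_jm_j=(1-\eps)\hat f(\emptyset)$. By Lemma~\ref{lem:energy},
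\[
\max f-\hat f(\emptyset)\le3K|V| .
\]
Each term has at most three variables, and each variable occurs in a bounded number of terms. By Lemma~\ref{lem:fourier} and \eqref{eq:size},
\begin{equation}\label{eq:l1}
\sum_{S\ne\emptyset}|\hat f(S)|\le CKv_0 .
\end{equation}

For a block $\blk$, let $e(\blk)$ be the sum of $|\hat f(S)|$ over the sets $S$ that contain a private variable of $\blk$. These coefficients are linear functions of $(\mu_g)_{g\in\blk}$ alone. By Lemma~\ref{lem:block}, they all vanish exactly when this vector is constant. Up to renaming and negating variables, there are only three kinds of block. By the equivalence of norms in finite dimension,
\begin{equation}\label{eq:rigid}
0\le\mu_g-F(\blk)\le Ce(\blk)\qquad\text{for all }g\in\blk .
\end{equation}
No active set contains private variables of two blocks. So $\sum_\blk e(\blk)$ is at most the left side of \eqref{eq:l1}.

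By Lemma~\ref{lem:block}(a),
\[
f=\sum_\blk F(\blk)\Big(1+\sum_{p\text{ port of }\blk}p\Big)+\sum_\blk\sum_{g\in\blk}\big(\mu_g-F(\blk)\big)g .
\]
For a port variable $s$, the coefficient of $\psi_{\{s\}}$ in the first sum is $\pm e_s/2$. By \eqref{eq:rigid},
\[
e_s\le2|\hat f(\{s\})|+C\sum_{\blk\text{ has port }s\text{ or }\bar s}e(\blk).
\]
Sum over $s$. Since each block has at most three ports, the result follows from \eqref{eq:l1}.
\end{proof}

\begin{lemma}\label{lem:amplify}
For $1\le k\le r$, let $W_k$ be the set consisting of the $k$-th node of each branch. Then
\begin{align}
F(\mathsf D_J)&\ge R\Big(\sum_{u\in\cT}F(\mathsf S_u)-\cE\Big),\label{eq:parallel}\\
F(\mathsf D_J)&\ge R\Big(\sum_{u\in W_k}F(\mathsf R_u)-\cE\Big).\label{eq:series}
\end{align}
\end{lemma}

\begin{proof}
The definition of $e_{s_u}$ gives
\[
F(\mathsf R_u)\ge F(\mathsf S_u)+\sum_{u'\text{ child of }u}F(\mathsf R_{u'})-e_{s_u}.
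\]
Sum this over all $u\in\cT$. All relay currents cancel except that of the root. Since $F(\mathsf D_0)\ge F(\mathsf R_{\rm root})-e_{t_0}$, we get
\[
F(\mathsf D_0)\ge\sum_{u\in\cT}F(\mathsf S_u)-e_{t_0}-\sum_{u\in\cT}e_{s_u}.
\]
Alternatively, sum only over the nodes that are neither in $W_k$ nor below $W_k$, and discard the source currents. This gives the same bound with $\sum_{u\in W_k}F(\mathsf R_u)$ as its first term.

For $0\le j<J$, the imbalances at $t_j'$ and $t_{j+1}$ give
\[
F(\mathsf D_{j+1})\ge F(\mathsf D_j)+F(\mathsf D'_j)-e_{t_{j+1}}\ge2F(\mathsf D_j)-e_{t_j'}-e_{t_{j+1}} .
\]
By iteration,
\[
F(\mathsf D_J)\ge2^J\Big(F(\mathsf D_0)-\sum_{j<J}\big(e_{t'_j}+e_{t_{j+1}}\big)\Big).
\]
Combining these bounds proves both claims.
\end{proof}

\subsection{Fluctuations Create Current}

Work in steady state. Let $X$ be an assignment, chosen as a function of the current schedule $\bsig$, under which the terms of all served queues equal one. Define the \emph{waste} of a term and of a block by
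\[
\zeta_g=\E_\pi[g(X)]-\lambda_g,\qquad\zeta(\blk)=\sum_{g\in\blk}\zeta_g .
\]
Let $i$ and $i'$ be the twins of $g$. Then $\sigma_i,\sigma_{i'}\le g(X)$, and both have mean $\lambda_g$ by stationarity. Therefore
\begin{equation}\label{eq:twins}
\zeta_g\ge0,\qquad\Prob_\pi(\sigma_i\ne\sigma_{i'})\le2\zeta_g .
\end{equation}
We show that the waste is small, and that small waste forces long queues.

\begin{lemma}\label{lem:waste}
Let $u\in\cT$, and let $\operatorname{path}(u)$ be the set of nodes on the path from the root to $u$, endpoints included. Then
\[
\zeta(\mathsf S_u)+\sum_{u'\in\operatorname{path}(u)}\zeta(\mathsf R_{u'})\le10\,\eps R .
\]
\end{lemma}

\begin{proof}
Give multiplicity $1$ to $\mathsf S_u$ and to the relays on the path. Give multiplicity $2^j$ to $\mathsf D_j$ for $j\le J$, and to $\mathsf D_j'$ for $j<J$. All other blocks get multiplicity $0$. Let $\xi_g$ be the multiplicity of the block containing $g$.

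Counted with these multiplicities, each variable occurs as a port equally often in positive and in negated form. By Lemma~\ref{lem:block}(a), the function $\sum_g\xi_g\,g$ is constant. It therefore equals its mean $\sum_g\xi_g\nu_g$. Evaluating it at $X$ gives
\[
\sum_g\xi_g\zeta_g=\sum_g\xi_g(\nu_g-\lambda_g)=\eps\sum_g\xi_g\nu_g .
\]
The multiplicities of the blocks add up to at most $1+R+2(R-1)+R\le4R$. Each block has $\sum_{g\in\blk}\nu_g\le5/2$. So the right side is at most $10\eps R$. Since every $\zeta_g$ is nonnegative, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:twin}
Every block satisfies $\zeta(\blk)>0$ and $F(\blk)\ge c\,\zeta(\blk)^{-\alpha}$.
\end{lemma}

\begin{proof}
It suffices to prove that $\zeta_g>0$ and $\mu_g\ge c\,\zeta_g^{-\alpha}$ for each term $g$. Let $Z=Q_i-Q_{i'}$ be the difference of its twins, and let $Z'$ be the difference one slot later. For each integer $k$,
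\[
|Z'-k|\ge|Z-k+a_i-a_{i'}|-|\sigma_i-\sigma_{i'}| .
\]
The variable $a_i-a_{i'}$ is independent of $Z$, is symmetric, and takes values in $\{-1,0,1\}$. Hence
\[
\E_\pi|Z-k+a_i-a_{i'}|=\E_\pi|Z-k|+2\lambda_g(1-\lambda_g)\,\Prob_\pi(Z=k).
\]
Now use stationarity, \eqref{eq:twins}, and $\lambda_g(1-\lambda_g)\ge1/18$. We obtain
\[
\Prob_\pi(Z=k)\le18\,\zeta_g\qquad\text{for every integer }k.
\]
In particular, $\zeta_g>0$.

Suppose that $\zeta_g\le1/72$, and let $x=1/(144\zeta_g)$. Then $\Prob_\pi(|Z|<x)\le18\zeta_g(2x+1)\le1/2$. So $\mu_g\ge\E_\pi|Z|^\alpha\ge x^\alpha/2$, as required. If $\zeta_g>1/72$, it is enough to note that $\mu_g\ge\Prob_\pi(Q_i\ge1)\ge\lambda_g\ge1/16$.
\end{proof}

\subsection{Completing the Proofs of Theorems \ref{thm:lower} and \ref{thm:avg}}\label{ssec:finish}

\paragraph{The case $\alpha\in(0,1)$}
Here the sources supply the current. By Lemmas \ref{lem:waste} and \ref{lem:twin}, each source has current at least $c(\eps R)^{-\alpha}\ge c\,\delta^{-\alpha}$. There are at least $v_0$ sources, and $K=1$. By \eqref{eq:parallel} and Lemma~\ref{lem:conserve},
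\[
F(\mathsf D_J)\ge Rv_0\big(c\,\delta^{-\alpha}-C\big).
\]
Fix $\delta$ so small that the last factor is at least one. Since $R>\delta/(2\eps)$, we get $F(\mathsf D_J)\ge\delta v_0/(2\eps)$.

\paragraph{The case $\alpha\ge1$}
Here the branches supply the current. Recall that $R=4r$. Apply Lemma~\ref{lem:waste} to the last node of a branch. It shows that the average waste of the $r$ relays on that branch is at most $40\eps$. By Lemma~\ref{lem:twin} and the convexity of $\zeta\mapsto\zeta^{-\alpha}$, their average current is at least $c\,\eps^{-\alpha}$. There are $P\ge2v_0/R$ branches, and $K\le C\eps^{1-\alpha}$. Average \eqref{eq:series} over $k$, and use Lemma~\ref{lem:conserve}:
\[
F(\mathsf D_J)\ge R\big(cP\eps^{-\alpha}-Cv_0\,\eps^{1-\alpha}\big)\ge v_0\,\eps^{-\alpha}(c-C\delta).
\]
Fix $\delta$ so small that the last factor is at least $c/2$.

\paragraph{Conclusion}
Now $\delta$ is fixed, and we take $\eps_0=\delta/4$. In both cases, \eqref{eq:v0} gives
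\[
F(\mathsf D_J)\ge c\,M_\eps\,\eps^{-\max\{1,\alpha\}}=cB^\alpha .
\]
So some queue $i$ of the sink has $\E_\pi[Q_i^\alpha]\ge cB^\alpha$. By Theorem~\ref{thm:upper} and $B\ge1/\eps$, we also have $\E_\pi[Q_i^{2\alpha}]\le CB^{2\alpha}$. The Paley--Zygmund inequality yields
\[
\Prob_\pi\Big(Q_i^\alpha\ge\tfrac12\E_\pi[Q_i^\alpha]\Big)\ge\frac{(\E_\pi[Q_i^\alpha])^2}{4\,\E_\pi[Q_i^{2\alpha}]}\ge c .
\]
This proves Theorem~\ref{thm:lower}.

The network has at most $CM_\eps$ queues, so its average backlog is at least $cB/M_\eps$. This is the lower bound of Theorem~\ref{thm:avg} for $\alpha<1$. For $\alpha\ge1$, that bound is given by the two-queue example following Theorem~\ref{thm:upper}. \qed

\section{Discussion}\label{sec:disc}

The two halves of the argument identify the same length scale. Lemma~\ref{lem:exchange} shows that a slack of $\eps$ pays for discounting the network over distances of order $1/\eps$. Lemma~\ref{lem:waste} shows that, over somewhat shorter distances, the slack can be too small to separate the queues. MW-$\alpha$ can then place on a single queue a constant fraction of the total weight that \eqref{eq:moment} allows for the whole region. In the worst case, this effect is stronger for small $\alpha$. The preference for small $\alpha$ suggested by switches therefore does not extend to guarantees over all spatial networks.

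Several questions remain. Our extremal conflict graphs are specially constructed. We do not claim that they are unit disk graphs, and we do not know the correct power of $1/\eps$ for unit disk graphs, bipartite conflict graphs, or matching constraints. We also do not know whether some other function of the queue lengths, used as a weight, gives $O(1/\eps)$ for every queue of every local network. Finally, all of our results are for single-hop networks.

\end{document}
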